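# An Order Condition for Root-n Estimation in Nonparametric IV Regression with a Random First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=\mu^*(X)+\varepsilon$, $\mathbb E[\varepsilon|W]=0$, a linear functional of $\mu^*$ is $n^{1/2}$-estimable only if it satisfies the range condition of Severini and Tripathi. We determine when this condition holds for almost every density of $(X,W)$. Here $X$ and $W$ are continuous vectors with no common components, and the density is a smooth baseline plus a series with independent sub-Gaussian coefficients. Under a regularity condition on their variances, the answer is a zero-one law decided by one explicit sum.

For isotropic perturbations of finite smoothness the law becomes an order condition. Almost surely, $\mu^*$ is identified in $L_2$ if and only if $\dim W\ge\dim X$. A given smooth functional, other than a multiple of $\mathbb EY$, satisfies the range condition if and only if $\dim W>\dim X$.

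Suppose further that $\mu^*$ has smoothness $s>3\dim(W)/2$ and that standard moment conditions hold. With a surplus instrument, series GMM attains the efficiency bound. With equal dimensions and a Gaussian Matérn perturbation of smoothing order $a$, the minimax rate for such functionals is $n^{-(a+2s)/(4a+4s)+o(1)}$.

**Journal of Economic Literature Classification:** C14, C26

**Keywords:** Completeness, Efficiency bounds, Order condition, Random operators, Source conditions

## 1. Introduction

Economists who fit a nonparametric instrumental variables (IV) regression usually want to report a number, such as an average response or a welfare measure. Many such numbers have the form $\mathbb E[\psi(X)\mu^*(X)]$ or $\int\psi(x)\mu^*(x)\,dx$, where $\psi$ is a known weight and

$$Y=\mu^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon|W]=0. \tag{1.1}$$

Severini and Tripathi (2007, 2012), henceforth ST, showed that $\mathbb E[\psi\mu^*]$ can be identified without being $n^{1/2}$-estimable. The parametric rate requires a square integrable $\delta$ with

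$$\mathbb E[\delta(W)|X]=\psi(X). \tag{1.2}$$

Under this *range condition* they computed the efficiency bound and conjectured that plug-in estimators can attain it.

The range condition restricts the law of $(X,W)$, which we call the first stage. Outside special families, such as the bivariate normal, there has been little basis for believing or doubting it. Linear models have a similar difficulty with the rank condition, and there it is settled by counting: given at least as many instruments as regressors, almost every first stage has full rank. In (1.1) both function spaces are infinite dimensional, and it is not evident that there is anything to count.

This paper shows that there is. We perturb a smooth baseline density by a random series, which may be arbitrarily small, and ask what holds with probability one. Theorem 2.1 gives a necessary and sufficient condition in terms of the variances of the coefficients. Write $d_X$ and $d_W$ for the dimensions of $X$ and $W$. For isotropic perturbations of finite smoothness, and a given smooth functional other than a multiple of $\mathbb EY$, the almost sure answers are as follows.

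| | $d_W<d_X$ | $d_W=d_X$ | $d_W>d_X$ |
|---|---|---|---|
| $\mu^*$ is identified in $L_2(X)$ | no | yes | yes |
| the functional is identified | no | yes | yes |
| the range condition holds | no | **no** | yes |

Identification therefore obeys the classical order condition, while $n^{1/2}$-estimability requires a strict one. The middle column contains the common design with one regressor and one instrument.

For Gaussian Matérn perturbations we also measure the failure in that column. The range condition is a source condition of order one, and smooth weights turn out to have critical order $1/2$, whatever the dimension and the smoothness of the perturbation (Corollary 2.3). For sufficiently smooth $\mu^*$ and under moment conditions, we obtain the resulting minimax exponent (Theorem 2.4). Under the same conditions the efficiency bound is attained in the last column (Theorem 2.3).

The range condition, or a strengthening of it, is an assumption in later work on $n^{1/2}$-inference; see Santos (2011), Bennett et al. (2022, 2023), Smucler, Robins, and Rotnitzky (2025), and Graham and Rotnitzky (2026). Convergence rates likewise rest on assumed source conditions (Darolles et al., 2011) or link conditions (Chen and Reiss, 2011; Breunig and Johannes, 2016).

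The closest earlier results concern identification. Newey and Powell (2003) show that the order condition is necessary in a conditionally normal model. Andrews (2017) and Chen, Chernozhukov, Lee, and Newey (2014) show that completeness is generic, and the idea of randomizing the first stage is theirs. The construction of Chen et al. draws the singular values and fixes the singular functions, and they note that it does not regulate the strength of identification. In our setting the singular functions are random too, and their position relative to $\psi$ decides (1.2). We know of no earlier order condition for $n^{1/2}$-estimability in this model.

## 2. Order conditions for linear functionals

Let $X\in[0,1]^{d_X}$ and $W\in[0,1]^{d_W}$ have joint density $f$ with marginals $f_X$ and $f_W$. In particular, they have no common components. On each cube we use the orthonormal tensor cosine basis, written $e_j(x)$, $j\in\mathbb N_0^{d_X}$, and $e_i(w)$, $i\in\mathbb N_0^{d_W}$, with $e_0=1$. Functions are identified with their coefficient sequences. Unsubscripted norms and inner products refer to Lebesgue measure, and the norm of a matrix is its operator norm.

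Put $\langle j\rangle:=(1+|j|^2)^{1/2}$. For $t\in\mathbb R$, let $H^t$ be the cosine Sobolev space with norm $\|h\|_t^2:=\sum_j\langle j\rangle^{2t}h_j^2$, and let $\Pi_L$ retain the coefficients with $\langle j\rangle\le L$. Range and null space are denoted by $\mathcal R$ and $\mathcal N$. The constants $c,C$ may change between appearances, and $\asymp$ means equality up to such constants.

Define $(Fh)(w):=\int f(x,w)h(x)\,dx$, with adjoint $F'$. The operators $Th:=\mathbb E[h(X)|W]$ and $T'\delta:=\mathbb E[\delta(W)|X]$ equal $Fh/f_W$ and $F'\delta/f_X$. Both functionals can be written as

$$\theta^*=\langle\omega,\mu^*\rangle,\qquad \omega:=\psi f_X\ \text{ for }\mathbb E[\psi\mu^*],\qquad \omega:=\psi\ \text{ for }\textstyle\int\psi\mu^*.$$

Suppose $f$ is bounded away from zero and infinity, and $\omega\in L_2$. Then $\mu^*$ is identified if and only if $\mathcal N(F)=\{0\}$, and $\theta^*$ is identified if and only if $\omega\perp\mathcal N(F)$ (Severini and Tripathi, 2006). The range condition reads $\omega\in\mathcal R(F')$, and any solution of $F'\delta=\omega$ is called a *representer*. We call $\omega$ *trivial* if it is a multiple of $f_X=F'1$, in which case $\theta^*$ is a multiple of $\mathbb EY$.

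### 2.1. Random first stages

The first stage is drawn once, before any data are sampled, as

$$f(x,w)=f_0(x,w)+\sum_{i\ne0}\sum_{j\ne0}\sigma_{ij}\,\xi_{ij}\,e_i(w)e_j(x). \tag{2.1}$$

The perturbation leaves both marginals unchanged. Hence $\omega$ is nonrandom for any *given* weight, meaning one chosen without reference to the $\xi_{ij}$.

**Assumption 2.1.**

(i) *The $\xi_{ij}$ are i.i.d. and sub-Gaussian, with mean zero, variance one, and a Lebesgue density.*

(ii) *The numbers $\sigma_{ij}>0$, defined for all $i,j$ including zero, are square summable. For each $i$, $\inf_j\sigma_{ij}/\max_k\sigma_{kj}>0$. For each $j$, $\inf_i\sigma_{ij}/\max_k\sigma_{ik}>0$.*

(iii) *$f_0$ is a density whose coefficients satisfy $\sum_{i,j}f_{0,ij}^2/\sigma_{ij}^2<\infty$.*

(iv) *With positive probability, $f$ is bounded away from zero and infinity.*

"Almost surely" (a.s.) refers to the law of $f$ given the event in (iv). If $f_0$ is bounded away from zero and infinity, the $\xi_{ij}$ are bounded, and $\sum\sigma_{ij}$ is small, that event is certain. Part (ii) prevents any fixed frequency from becoming negligible within the rows or columns. Part (iii) says that the baseline is smoother than the perturbation.

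Define

$$D_j^2:=\sum_i\sigma_{ij}^2,\qquad r_j:=\frac{D_j^2}{\max_i\sigma_{ij}^2},\qquad S:=\sum_j\frac1{r_j}. \tag{2.2}$$

Let $S'$ be the same sum with the roles of $X$ and $W$ exchanged. One may read $r_j$ as the effective number of instruments for the regressor $e_j(X)$. For a finite matrix with equal variances, $S$ is the number of regressors divided by the number of instruments. Finally, let $D:=\operatorname{diag}(D_j)$ and $\mathcal H:=\{\omega:\sum_j\omega_j^2/D_j^2<\infty\}$.

### 2.2. The order condition

**Theorem 2.1.** *Let Assumption 2.1 hold.*

(i) *If $S<\infty$, then a.s. there are $c,C>0$ such that $c\|Dh\|\le\|Fh\|\le C\|Dh\|$ for all $h$. Moreover, $\mathcal R(F')=\mathcal H$ and $\dim\mathcal N(F')=\infty$.*

(ii) *If $S=\infty$, then a.s. $\mathcal N(F')=\{0\}$ and every element of $\mathcal R(F')\cap\mathcal H$ is trivial. Any given nontrivial $\omega\in L_2$ a.s. violates the range condition.*

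(iii) *If $S'=\infty$, then $\mu^*$ is a.s. identified. If $S'<\infty$, then a.s. $\dim\mathcal N(F)=\infty$, and any given nontrivial functional is a.s. not identified.*

One consequence holds for every admissible choice of variances. For a given nontrivial weight, the event that the range condition holds *and* $T'$ is injective has probability zero. Thus nontrivial functionals are $n^{1/2}$-estimable only when the model is locally overidentified in the sense of Chen and Santos (2018).

The theorem also decides the link condition. Part (i) establishes it when $S<\infty$. When $S=\infty$, a.s. no inequality $\|Fh\|^2\ge\sum_k\lambda_k\langle h,u_k\rangle^2$ with all $\lambda_k>0$ holds in a given orthonormal basis $(u_k)$, because it would put every $u_k$ in $\mathcal R(F')$.

The leading case treats all coordinates of $(x,w)$ alike and has finite smoothness.

**Assumption 2.2.** *$\sigma_{ij}\asymp(1+|i|^2+|j|^2)^{-b/2}$ for some $b>(d_X+d_W)/2$.*

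We call $a:=b-d_W/2$ the smoothing order. Comparison with an integral gives $D_j\asymp\langle j\rangle^{-a}$ and $r_j\asymp\langle j\rangle^{d_W}$. Hence $\mathcal H=H^a$, $S<\infty$ exactly when $d_W>d_X$, and $S'<\infty$ exactly when $d_X>d_W$. This proves the following.

**Corollary 2.1.** *Under Assumptions 2.1 and 2.2, the table in Section 1 holds a.s. for any given nontrivial $\omega\in H^a$. If $d_W>d_X$, then a.s. the range condition holds for exactly those $\omega$ that lie in $H^a$.*

**Example 2.1** (A structured first stage)**.** Let $d_X=d_W=1$ and $f_0=1+\sum_{j\ge1}\lambda^je_j(x)e_j(w)$ with $0<\lambda<1/3$. This is a compactly supported analogue of ST's Gaussian example, and every cosine polynomial satisfies the range condition under $f_0$. Now take uniform $\xi_{ij}$ and $\sigma_{ij}=\tau(1+i^2+j^2)^{-b/2}$. For large $b$ and small $\tau$, $f$ is as close to $f_0$ as desired in any prescribed $C^k$ norm. Yet a.s. no nonconstant cosine polynomial satisfies the range condition under $f$. □

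**Example 2.2** (Smoother perturbations)**.** Let $\sigma_{ij}^2\asymp\exp\{-(|i|^2+|j|^2)^{\gamma/2}\}$ with $0<\gamma\le2$. For $j\neq0$,

$$(|i|^2+|j|^2)^{\gamma/2}-|j|^\gamma\asymp\min(|i|^2|j|^{\gamma-2},|i|^\gamma),$$

so $r_j\asymp\langle j\rangle^{d_W(1-\gamma/2)}$. Therefore $S<\infty$ if and only if $d_W(1-\gamma/2)>d_X$. The analytic case $\gamma=1$ needs more than twice as many instruments as regressors. No number suffices when $\gamma=2$.

For a product profile $\sigma_{ij}=u_iv_j$, both $S$ and $S'$ are infinite. Then in all dimensions $\mu^*$ is a.s. identified, while a given nontrivial weight a.s. violates the range condition. □

Reweighting the rows or columns in Theorem 2.1 shows how derivatives trade against instruments.

**Corollary 2.2.** *Let Assumptions 2.1 and 2.2 hold, and fix $t\ge0$.*

(i) *If $2t<d_W-d_X$, then a.s. every $\omega\in H^{a+t}$ has a representer in $H^t$. Otherwise, a given nontrivial $\omega$ a.s. has no representer in $H^t$.*

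(ii) *Almost surely, $\mathcal N(F)\cap H^t=\{0\}$ if and only if $d_W+2t\ge d_X$.*

With one surplus instrument, no representer has half a derivative, however smooth the weight and however large $b$. In no dimension does a representer reach the order $d_W/2$ above which Sobolev balls are Donsker classes. Part (ii) says that, for identification, each derivative imposed on $\mu^*$ replaces two instruments.

### 2.3. As many instruments as regressors

When $d_W=d_X$, the sum $S$ diverges only logarithmically. One might then expect the range condition to fail narrowly. For the Gaussian Matérn field we show that it fails by a fixed power.

**Assumption 2.3.** *$d_X=d_W=d$, the $\xi_{ij}$ are standard normal, and $\sigma_{ij}=\tau(\kappa^2+|i|^2+|j|^2)^{-b/2}$ with $\tau,\kappa>0$ and $b>d$.*

**Theorem 2.2.** *Let Assumptions 2.1 and 2.3 hold, and fix $\beta\in(a/2,a)$. Almost surely there are $c,C>0$ such that*

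$$c\|h\|_{\beta-a}\le\|Fh\|_\beta\le C\|h\|_{\beta-a}\qquad\text{for all }h\in H^{\beta-a}, \tag{2.3}$$

*and $F(H^{\beta-a})$ has infinite codimension in $H^\beta$. The same statements hold for $F'$.*

By duality, for $0<\beta<a/2$ the map $F:H^{\beta-a}\to H^\beta$ is a.s. onto and has an infinite dimensional null space. The threshold $a/2$ is therefore sharp.

**Corollary 2.3.** *Let Assumptions 2.1 and 2.3 hold, and let $\omega$ be a given nontrivial element of $H^r$, $r>a/2$. Almost surely, the source condition $\omega/f_X\in\mathcal R((T'T)^{\nu/2})$ holds for every $\nu\in(0,1/2)$ and fails for every $\nu>1/2$.*

The range condition is the case $\nu=1$. Taking $\omega=\mu^*f_X$ shows that the same ceiling applies to source conditions on a given nonconstant structural function with $\mu^*f_X\in H^r$.

### 2.4. Estimation

Fix $s>d_X/2$ and $R\ge4$. Let $\mathcal P(f)$ be the set of models (1.1) with first stage $f$ and

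$$\|\mu^*\|_s\le R,\qquad \mathbb E[\varepsilon^2|W]\ge1/R,\qquad \mathbb E[\varepsilon^4|X,W]\le R.$$

We observe an i.i.d. sample of size $n$. Infima below are over all estimators, including those that use knowledge of $f$. We first record a minimax form of ST's necessity result.

**Lemma 2.1.** *Let $f$ be bounded away from zero and infinity, and let $\omega\in L_2\setminus\mathcal R(F')$. Then for every $M>0$,*

$$\liminf_n\inf_{\tilde\theta}\sup_{\mathcal P(f)}\Pr(n^{1/2}|\tilde\theta-\theta^*|\ge M)\ge1/4.$$

For upper bounds we use two-step series GMM. Put $L:=n^{1/(2a+2s)}$ and $K:=L\log n$. Let $p(X)$ collect the $e_j(X)$ with $\langle j\rangle\le L$, and let $q(W)$ collect the $e_i(W)$ with $\langle i\rangle\le K$. Writing $\mathbb E_n$ for sample averages and using Moore-Penrose inverses where needed, define

$$\hat F:=\mathbb E_n[qp'],\qquad\tilde\mu:=p'\hat F^+\mathbb E_n[qY],\qquad\hat\Omega:=\mathbb E_n[qq'(Y-\tilde\mu)^2],$$

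$$\hat\mu:=p'(\hat F'\hat\Omega^{-1}\hat F)^{-1}\hat F'\hat\Omega^{-1}\mathbb E_n[qY].$$

The estimator of $\int\psi\mu^*$ is the plug-in $\hat\theta:=\int\psi\hat\mu$. For $\mathbb E[\psi\mu^*]$ we add a control variate, in the manner of Brown and Newey (1998) and Ai and Chen (2012):

$$\hat\theta:=\mathbb E_n[\psi\hat\mu]-\hat\gamma'\hat\Omega^{-1}\mathbb E_n[q(Y-\hat\mu)],\qquad\hat\gamma:=\mathbb E_n[q(Y-\tilde\mu)\psi\tilde\mu].$$

Such estimators are known to be efficient under conditions on the operator (Ai and Chen, 2012). The next result needs no condition on the operator beyond its being drawn from (2.1).

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, with $d_W>d_X$ and $s>3d_W/2$. Almost surely, for every model in $\mathcal P(f)$ and every bounded $\psi$ satisfying the range condition,*

$$n^{1/2}(\hat\theta-\theta^*)=n^{1/2}\mathbb E_n\varphi+o_p(1),$$

*where $\varphi$ is the efficient influence function in Theorem 2.1 or 2.3 of Severini and Tripathi (2007).*

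In particular, one $\hat\mu$ gives an efficient plug-in estimator of all these integrals $\int\psi\mu^*$. Without the surplus instrument, the rate deteriorates by a power of $n$.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.3 hold, with $s>3d/2$. Let $\psi$ be a given bounded weight whose $\omega$ is nontrivial and lies in $H^r$ for some $r>a/2$. Put $\varrho:=(a+2s)/(4a+4s)$. Almost surely, for every $\eta>0$,*

$$\sup_{\mathcal P(f)}\Pr(|\hat\theta-\theta^*|>n^{-\varrho+\eta})\to0,\qquad\liminf_n\inf_{\tilde\theta}\sup_{\mathcal P(f)}\Pr(|\tilde\theta-\theta^*|>n^{-\varrho-\eta})\ge\tfrac14.$$

Since $\varrho$ does not depend on $r$, smoothness of the weight beyond order $a/2$ does not improve the exponent.

## 3. Concluding Remarks

Within the class (2.1), the range condition is decided by a count of instruments. For isotropic first stages of finite smoothness, the efficiency bound for a smooth nontrivial functional is finite exactly when there is at least one instrument to spare.

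The meaning of "almost every" matters in infinite dimensions, and Example 2.2 shows how the count changes with the law of the perturbation. Our results do not apply to first stages that economic theory confines to a special family.

Several questions remain open. We have not treated covariates common to $X$ and $W$, the endpoint $\nu=1/2$, or non-Gaussian coefficients in Theorem 2.2. The requirement $s>3d_W/2$ has not been optimized, and the estimator's tuning uses $a+s$. Theorem 2.3 is pointwise in $f$; Graham and Rotnitzky (2026) explain why local uniformity is a separate matter.

## Appendix A. Proofs

We regard $F$ as a matrix with rows $i$ and columns $j$, and write $F_0$ for the matrix of $f_0$. Column zero is $f_W$, row zero is $f_X$, and $F_{00}=1$. Statements about this matrix are proved without conditioning on Assumption 2.1(iv), which suffices. When a small parameter varies, it is taken from a countable set.

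**Proof of Theorem 2.1.** (i) Introduce further independent copies $\xi_{ij}$ for $i=0$ or $j=0$, and let $V:=(\sigma_{ij}\xi_{ij}/D_j)$. List the columns so that the numbers $1/r_j$ form a nonincreasing sequence $\rho_1\ge\rho_2\ge\cdots$. Let $V_k$ consist of the columns in positions $2^k,\dots,2^{k+1}-1$, and put $\eta_k^2:=2^k\rho_{2^k}$. By Cauchy condensation, $\sum_k\eta_k^2<\infty$.

For a unit vector $x$, the coordinates of $V_kx$ are independent and centered. Their variances sum to one and are each at most $\rho_{2^k}$. Their sub-Gaussian norms are at most $C$ times their standard deviations. The Bernstein and Hoeffding inequalities (Vershynin, 2018, Chapter 2) give, for unit $y$ and $0<t\le1$,

$$\Pr\big(|\|V_kx\|^2-1|>t\big)+\Pr\big(|\langle y,V_kx\rangle|>t\big)\le4\exp(-ct^2/\rho_{2^k}).$$

Let $P_k$ project onto the span of the columns preceding $V_k$. It is independent of $V_k$ and has rank below $2^k$. The unit sphere in a space of dimension at most $2^k$ has a $1/4$-net with at most $9^{2^k}$ points. Take $t$ to be a large multiple of $\eta_k$, condition on $P_k$, and apply a union bound over such nets. By Borel-Cantelli, a.s. for all large $k$,

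$$\|V_k'V_k-I\|\le C\eta_k,\qquad\|P_kV_k\|\le C\eta_k.$$

The matrices $U_k:=(I-P_k)V_k$ have mutually orthogonal ranges, and $\|U_k'U_k-I\|\to0$. Also, for large $k_0$,

$$\Big\|\sum_{k\ge k_0}P_kV_kx_k\Big\|\le C\Big(\sum_{k\ge k_0}\eta_k^2\Big)^{1/2}\|x\|,$$

so $V-(U_0,U_1,\dots)$ is compact. Hence $V$ is bounded and $V'V-I$ is compact.

Let $A:=FD^{-1}$. It differs from $V$ by one row, one column, and $F_0D^{-1}$, which is Hilbert-Schmidt by Assumption 2.1(iii). Thus $A$ is bounded, $A'A-I$ is compact, and $\mathcal R(A)$ is closed.

Next, let $Q_N$ project onto the first $N$ rows in a fixed enumeration. By dominated convergence,

$$\mathbb E\|Q_NA\|_{HS}^2\le\|F_0D^{-1}\|_{HS}^2+\sum_j\min(1,N/r_j)=o(N).$$

Fatou's lemma gives $\liminf_N\|Q_NA\|_{HS}^2/N=0$ a.s. Since $AA^+$ projects onto $\mathcal R(A)$ and $A^+$ is bounded,

$$\dim\mathcal N(A')\ge N-\|Q_NAA^+\|_{HS}^2\ge N-\|A^+\|^2\|Q_NA\|_{HS}^2,$$

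and the right side is unbounded in $N$. Lemma B.1 now shows that $A$ is injective. It is therefore bounded below, and $A'$ is onto. All claims follow from $F=AD$ and $F'=DA'$.

(ii) Fix $i\ne0$ and put $t_j:=\sigma_{ij}^2/D_j^2\le1$. Assumption 2.1(ii) and $S=\infty$ imply $\sum_jt_j=\infty$. For a finite nonempty set $J$ of nonzero indices, let $\Sigma:=\sum_{j\in J}t_j$ and

$$h:=\Sigma^{-1}\sum_{j\in J}\sigma_{ij}\xi_{ij}D_j^{-2}e_j.$$

Then $\mathbb E\|Dh\|^2=1/\Sigma$, and hence $\mathbb E\|F_0h\|^2\le C/\Sigma$.

Coordinate $i$ of $(F-F_0)h-e_i$ is $\Sigma^{-1}\sum_Jt_j(\xi_{ij}^2-1)$, whose second moment is at most $C/\Sigma$. Coordinate $k\notin\{0,i\}$ is $\Sigma^{-1}\sum_J\sigma_{kj}\sigma_{ij}\xi_{kj}\xi_{ij}/D_j^2$, and the second moments of these sum to at most $1/\Sigma$. Coordinate zero vanishes. Choosing sets with $\sum1/\Sigma<\infty$, we obtain a sequence along which a.s.

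$$Dh\to0,\qquad Fh\to e_i.$$

This holds for all $i\neq0$ outside one null set. If $F'\delta=\omega\in\mathcal H$, then

$$\delta_i=\lim\langle\delta,Fh\rangle=\lim\langle D^{-1}\omega,Dh\rangle=0\qquad(i\ne0).$$

So $\delta$ is constant and $\omega=\delta f_X$. Taking $\omega=0$ gives $\mathcal N(F')=\{0\}$.

Now let $\omega\in L_2$ be given and nontrivial, and fix $j_0\ne0$. The equations $\langle\delta,Fe_j\rangle=\omega_j$, $j\ne j_0$, a.s. have at most one solution. Indeed, $F'$ maps the difference of two solutions to a multiple of $e_{j_0}\in\mathcal H$. The difference is thus constant, and the equation $j=0$ makes it zero.

Solvability and the minimum norm solution are measurable functions of the columns $j\ne j_0$, as one sees by taking limits of Tikhonov solutions. Condition on these columns. A constant solution cannot satisfy the remaining equation, because $\omega$ is nontrivial. For a nonconstant solution, $\langle\delta,Fe_{j_0}\rangle$ has a conditional density, so it equals $\omega_{j_0}$ with probability zero.

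(iii) Apply (i) and (ii) to $F'$. When $S'<\infty$, the resulting operator $A$ has range $\operatorname{cl}\mathcal R(F')=\mathcal N(F)^\perp$, and its column zero is a multiple of $f_X$. By Lemma B.1, a given nontrivial $\omega$ a.s. lies outside this range. □

**Proof of Corollary 2.2.** Solutions of $F'\delta=\omega$ in $H^t$ correspond to square summable solutions for the matrix $(\langle i\rangle^{-t}F_{ij})$. This matrix has the same row zero as $F$. It satisfies Assumption 2.1(i), (ii), and the summability in (iii), which together with $F_{00}=1$ is all the preceding proof used.

For $2t<d_W$, its quantities (2.2) satisfy $D_j\asymp\langle j\rangle^{-a-t}$ and $r_j\asymp\langle j\rangle^{d_W-2t}$. Thus $S<\infty$ exactly when $2t<d_W-d_X$. Theorem 2.1 gives (i) and shows that $\mathcal N(F')\cap H^t\neq\{0\}$ exactly in that case. Larger $t$ follow because the spaces $H^t$ are nested. Exchanging $X$ and $W$ gives (ii). □

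**Proof of Theorem 2.2.** Rescale $F$ so that $\tau=1$. Let $A_{ij}:=\langle i\rangle^\beta F_{ij}\langle j\rangle^{a-\beta}$, and let $Z$ be the random part of $A$. By Lemma B.2, $A$ is bounded and $A-Z$ is Hilbert-Schmidt. The key point is that, when $\beta>a/2$, the columns of $Z$ carry more variance than its rows.

*Step 1: row and column sums.* Put $\zeta:=2\beta-a\in(0,a)$. For small $\eta>0$ define the shells $I_m:=\{i:e^{m\eta}\le|i|<e^{(m+1)\eta}\}$. As $m\to\infty$,

$$|I_m|\sim v(e^{d\eta}-1)e^{dm\eta},$$

where $v$ is the volume of the positive orthant of the unit ball. As row blocks take the shells $I_m$, $m\ge m_0$, each with one index removed. As column blocks take the shells $I_l$, $l\ge l_0\ge m_0$. Let $Z^\circ$ be the restriction of $Z$ to these rows and columns.

For $m_0$ large, the variances in block $(m,l)$ are within a factor $1\pm C\eta$ of

$$\pi_{ml}:=\frac{e^{2\beta m\eta+2(a-\beta)l\eta}}{(e^{2m\eta}+e^{2l\eta})^b}=e^{-d(m+l)\eta/2}\frac{e^{\zeta u}}{(2\cosh u)^b},\qquad u:=(m-l)\eta,$$

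where $C$ does not depend on $\eta$. Let $\bar Z$ have entries $\pi_{ml}^{1/2}\xi_{ij}$ on that block. Define

$$\Lambda(z):=vd\int_{\mathbb R}\frac{e^{zu}\,du}{(2\cosh u)^b},\qquad C_1:=\Lambda(\zeta+d/2),\qquad C_2:=\Lambda(\zeta-d/2).$$

The function $\Lambda$ is finite, even, and strictly increasing in $|z|$ on $(-b,b)$. Since $|\zeta-d/2|<\zeta+d/2<b$, we have $\Delta:=C_1^{1/2}-C_2^{1/2}>0$.

The sums of variances in a column or a row of $\bar Z$ are, up to factors tending to one, truncated Riemann sums for $C_1$ and $C_2$. Choose first $\eta$ small, then $m_0$ large, and then $l_0$ large. All column sums can thereby be made arbitrarily close to $C_1$, and no row sum exceeds $C_2$ by more than an arbitrarily small amount. The sum of the reciprocals of all block sizes is also arbitrarily small.

*Step 2: a lower bound at high frequencies.* For a matrix $B$, let $s_l(B)$ be the infimum of $\|Bx\|$ over finitely supported unit vectors on the shells $l,l+1,\dots$. Let $s_\infty(B)$ be its increasing limit.

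Apply Lemma B.3 to the column blocks $l_0,\dots,l_1$ of $\bar Z$ and sufficiently many row blocks. By Step 1 we may arrange that the expected minimum of $\|\bar Zx\|$ is at least $3\Delta/4$ for every $l_1$. Dominated convergence as $l_1\to\infty$ gives $\mathbb Es_{l_0}(\bar Z)\ge3\Delta/4$.

The columns are independent, so $s_\infty(\bar Z)$ is a.s. constant by Kolmogorov's zero-one law. Consequently $s_\infty(\bar Z)\ge3\Delta/4$ a.s. The second assertion of Lemma B.2, applied to $Z^\circ-\bar Z$, then gives

$$s_\infty(Z^\circ)\ge3\Delta/4-C\eta\ge\Delta/2,$$

provided $\eta$ was chosen small enough.

*Step 3: conclusion.* Compact perturbations do not change $s_\infty$. Hence $A$, even with the discarded rows deleted, is bounded below on a closed subspace $E$ of finite codimension. It follows that $A(E)$ and $\mathcal R(A)$ are closed.

Moreover, $A(E)$ contains no nonzero vector supported on the discarded rows, of which there are infinitely many. So $A(E)$, and therefore $\mathcal R(A)$, has infinite codimension. Lemma B.1 shows that $A$ is injective, which proves (2.3). The assumptions are symmetric in $X$ and $W$, so the proof also covers $F'$. □

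**Proof of Corollary 2.3.** Take $0<\eta<\min(a/4,r-a/2)$ and $\beta:=a/2+\eta$. By Theorem 2.2 and Lemma B.1, $\omega$ a.s. lies outside the closed subspace $F'(H^{\beta-a})$ of $H^\beta$. Hence there is $h\in H^{-\beta}$ with $Fh=0$ and $\langle\omega,h\rangle=1$.

Put $h_L:=\Pi_Lh$. Lemma B.2 gives $\|Fh_L\|=\|F(h-h_L)\|\le C\|h-h_L\|_{\eta-a}$. Therefore, for $t\ge0$ and $L\to\infty$,

$$\langle\omega,h_L\rangle\to1,\qquad\|h_L\|_t\le CL^{t+a/2+\eta},\qquad\|Fh_L\|\le CL^{-a/2+2\eta}. \tag{A.1}$$

If the source condition held for some $\nu\in(1/2,1]$, the interpolation inequality would give

$$|\langle\omega,h_L\rangle|\le C\|Fh_L\|^\nu\|h_L\|^{1-\nu}\le CL^{a(1/2-\nu)+2\eta}.$$

For small $\eta$ this contradicts (A.1). The condition for $\nu>1$ implies that for $\nu=1$, so it fails too.

Conversely, (2.3) implies that $F':H^{-\beta}\to H^{a-\beta}$ is onto. Write $\omega=F'\delta$ with $\delta\in H^{-\beta}$, and let $\delta^{(k)}$ be the part of $\delta$ with $2^k\le\langle i\rangle<2^{k+1}$. Then $\omega/f_X=\sum_ku_k$, where $u_k:=T'\delta^{(k)}$. Lemma B.2 and the polar decomposition of the injective operator $T$ give

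$$\|u_k\|\le C2^{k(-a/2+2\eta)},\qquad\|(T'T)^{-1/2}u_k\|\le C\|\delta^{(k)}\|\le C2^{k(a/2+\eta)}.$$

By interpolation, $\|(T'T)^{-\nu/2}u_k\|\le C2^{k(a(\nu-1/2)+2\eta)}$. This is summable when $\nu<1/2$ and $\eta$ is small. □

**Proof of Lemma 2.1.** Let $h$ be a cosine polynomial and let $\lambda>0$ satisfy

$$\lambda\|h\|_s\le c_0,\qquad n^{1/2}\lambda\|Fh\|\le c_0. \tag{A.2}$$

Consider $\mu^*=\pm\lambda h$ and $Y=\pm\lambda Th(W)+U$, where $U$ is standard normal and independent of $(X,W)$. Since $\|h\|_\infty\le C\|h\|_s$, both models lie in $\mathcal P(f)$ for small $c_0$.

The Kullback-Leibler divergence between the two samples is $2n\lambda^2\mathbb E(Th)^2$, which is at most $1/2$ for small $c_0$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence every estimator errs by at least $\lambda|\langle\omega,h\rangle|$ with probability at least $1/4$ in one of the two models.

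If $\omega\notin\mathcal R(F')$, the Riesz theorem shows that no bound $|\langle\omega,h\rangle|\le C\|Fh\|$ holds on the cosine polynomials. Choose $h$ with $\langle\omega,h\rangle=1$ and $\|Fh\|\le c_0/M$. Then $\lambda=Mn^{-1/2}$ satisfies (A.2) for large $n$. □

**Proof of Theorems 2.3 and 2.4.** Fix $f$ outside the null sets above, and let $\eta>0$ be small. Put $\beta:=0$ for Theorem 2.3 and $\beta:=a/2+\eta$ for Theorem 2.4. In both cases $\|Fh\|_\beta\asymp\|h\|_{\beta-a}$ and $\omega\in H^{a-\beta}$.

For $\mathbb E[\psi\mu^*]$, let $\iota:=1$ and $\hat\omega:=\mathbb E_n[p\psi]$. For $\int\psi\mu^*$, let $\iota:=0$, $\hat\omega:=\int p\psi$, and $\hat\gamma:=0$. Define the population quantities

$$F_n:=\mathbb E[qp'],\qquad\Omega_n:=\mathbb E[qq'\varepsilon^2],\qquad\gamma_n:=\iota\,\mathbb E[q\varepsilon\psi\mu^*],\qquad\mu_L:=\Pi_L\mu^*.$$

The eigenvalues of $\Omega_n$ are bounded away from zero and infinity, and $\|\gamma_n\|\le C$ by Bessel's inequality. All bounds in Steps 1–3 are uniform over $\mathcal P(f)$.

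*Step 1: the truncated operator.* For $h=\Pi_Lh$, Lemma B.2 gives

$$\|(I-\Pi_K)Fh\|_\beta\le K^{-\eta}\|Fh\|_{\beta+\eta}\le C(L/K)^\eta\|h\|_{\beta-a}.$$

Since $L/K\to0$, for large $n$ we obtain

$$\|F_nh\|\ge cK^{-\beta}\|h\|_{\beta-a}\ge cK^{-a}\|h\|. \tag{A.3}$$

By duality, for $u=\Pi_Lu$ the minimum norm solution of $F_n'\delta=u$ has norm

$$\|(F_n'F_n)^{-1/2}u\|\le CK^\beta\|u\|_{a-\beta}. \tag{A.4}$$

*Step 2: an expansion.* Let $N:=K^{d_W}$ and $\Delta_n:=K^aN/\sqrt n$. Both $p$ and $q$ have at most $CN$ entries, all uniformly bounded. Because $\sqrt n=L^{a+s}$ and $s>3d_W/2$, we have $\sqrt N\Delta_n\to0$. By Cauchy-Schwarz and Lemma B.2,

$$\|\mu^*-\mu_L\|_\infty\le CL^{d_X/2-s}\le C\Delta_n,\qquad\|F(\mu^*-\mu_L)\|\le CL^\eta/\sqrt n.$$

Put $z:=\mathbb E_n[q(Y-\mu_L)]$. Entrywise second moments give

$$\|z\|+\|\hat\omega-\Pi_L\omega\|=O_p(\sqrt{N/n}),$$

$$\|\hat F-F_n\|+\|(\mathbb E_n-\mathbb E)qq'\|+\|(\mathbb E_n-\mathbb E)qq'\varepsilon^2\|=O_p(N/\sqrt n).$$

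By (A.3), with probability tending to one $\hat F$ has full column rank and $\|\hat F^+\|\le CK^a$. Then $\tilde\mu-\mu_L=p'\hat F^+z$, so $\|\tilde\mu-\mu^*\|_\infty=O_p(\Delta_n)$.

Replacing $\tilde\mu$ by $\mu^*$ thus changes $(Y-\tilde\mu)^2$ and $(Y-\tilde\mu)\psi\tilde\mu$ by at most $O_p(\Delta_n)(1+|\varepsilon|)$. Since $\|\mathbb E_n[qq'(1+\varepsilon^2)]\|=O_p(1)$, Cauchy-Schwarz and the same moment bounds yield

$$\|\hat\Omega-\Omega_n\|+\|\hat\gamma-\gamma_n\|=O_p(\Delta_n).$$

The minimizer of $\delta'\Omega\delta+2\gamma'\delta$ subject to $Q'\delta=u$ is

$$\Omega^{-1}Q(Q'\Omega^{-1}Q)^{-1}(u+Q'\Omega^{-1}\gamma)-\Omega^{-1}\gamma. \tag{A.5}$$

Let $\hat\delta$ be its value at $(\Omega,\gamma,Q,u)=(\hat\Omega,\hat\gamma,\hat F,\hat\omega)$, and $\delta_n$ its value at $(\Omega_n,\gamma_n,F_n,\Pi_L\omega)$. Substitution shows that

$$\hat\theta=\hat\delta'\mathbb E_n[qY]=\hat\omega'\mu_L+\hat\delta'z.$$

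Multiply both constraints by $(F_n'F_n)^{-1/2}$, which changes neither minimizer. The population $Q$ now has orthonormal columns, and $\|u\|\le CK^\beta$ by (A.4). By (A.3), the sample versions of $Q$ and $u$ differ from these by $O_p(\Delta_n)$. Every matrix inverted in (A.5) is now uniformly well conditioned, so

$$\|\delta_n\|\le CK^\beta,\qquad\|\hat\delta-\delta_n\|=O_p(K^\beta\Delta_n).$$

Regarding $\delta_n$ as a function of $W$, we conclude that

$$\hat\theta-\theta^*=(\mathbb E_n-\mathbb E)[\iota\psi\mu_L+\delta_n(Y-\mu_L)]+\langle F'\delta_n-\omega,\mu^*-\mu_L\rangle+o_p(K^\beta/\sqrt n). \tag{A.6}$$

*Step 3: Theorem 2.4.* The first term in (A.6) is $O_p(K^\beta/\sqrt n)$. The second is at most $CK^\beta L^\eta/\sqrt n+CL^{-s-a/2}$ in absolute value. Since

$$L^{a/2}/\sqrt n=L^{-s-a/2}=n^{-\varrho}$$

and $\eta$ is arbitrary, the upper bound follows. For the lower bound, (A.1) shows that (A.2) holds with $h=h_L$ and $\lambda=cn^{-\varrho}L^{-2\eta}$. The two-point argument in the proof of Lemma 2.1 then applies.

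*Step 4: Theorem 2.3.* Put $g:=\iota(\psi\mu^*-\theta^*)$ and $J(\delta):=\mathbb E(g+\varepsilon\delta)^2$. The quadratic part of $J$ is an equivalent squared norm on $L_2$, so $J$ has a unique minimizer $\delta^\circ$ among the representers. Likewise, $\delta_n$ minimizes $J$ subject to $\delta=\Pi_K\delta$ and $\Pi_LF'\delta=\Pi_L\omega$.

By (A.4) and the boundedness of $F':L_2\to H^a$, the function $\Pi_K\delta^\circ$ can be made feasible by a correction of norm at most $C\|(I-\Pi_K)\delta^\circ\|\to0$. Hence $\limsup J(\delta_n)\le J(\delta^\circ)$.

Every weak cluster point of the bounded sequence $\delta_n$ is a representer. Weak lower semicontinuity therefore gives $\delta_n\rightharpoonup\delta^\circ$ and $J(\delta_n)\to J(\delta^\circ)$. Together these imply $\|\delta_n-\delta^\circ\|\to0$.

The second term of (A.6) equals $\langle\delta_n-\delta^\circ,F(\mu^*-\mu_L)\rangle$, which is $o(L^{-a-s})=o(n^{-1/2})$ by Theorem 2.1(i). The function in the first term converges in mean square to $\iota\psi\mu^*+\varepsilon\delta^\circ$. Thus $\hat\theta$ is asymptotically linear with influence function $\varphi:=g+\varepsilon\delta^\circ$.

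It remains to identify $\varphi$. ST's efficient influence function is the projection of $g+\varepsilon\delta^*$, with $\delta^*$ the representer of least $L_2(W)$ norm, onto

$$\mathcal T:=\{u\in L_2(Y,X,W):\mathbb E[\varepsilon u|W]\perp\mathcal N(T')\text{ in }L_2(W)\}.$$

The first-order condition for $\delta^\circ$ says that $\varphi\in\mathcal T$. The difference $\varepsilon(\delta^*-\delta^\circ)$ is orthogonal to $\mathcal T$, because $\delta^*-\delta^\circ\in\mathcal N(T')$. So $\varphi$ is that projection. □

## Appendix B. Some Useful Results

**Lemma B.1.** *Under Assumption 2.1, let $A$ be obtained from $F$ or $F'$ by multiplying rows and columns by positive nonrandom numbers. Suppose that a.s. $A$ is bounded on $\ell_2$ and has closed range of infinite codimension. Then $A$ is a.s. injective. Any nonrandom $z\in\ell_2$ that is not a multiple of $Ae_0$ a.s. lies outside $\mathcal R(A)$.*

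**Proof of Lemma B.1.** Fix any nonrandom $z\in\ell_2$ and $j\ne0$. The closed span of $e_0$, $z$, and the columns other than $j$ is a proper subspace. Let $y$ be the first nonzero projection of a coordinate vector onto its orthogonal complement. Then $y$ is independent of column $j$, and $y_i\ne0$ for some $i\ne0$. Since $\xi_{ij}$ has a density, $\langle y,Ae_j\rangle\neq0$ a.s.

If $Ax=z$, taking the inner product with $y$ gives $x_j=0$. This holds for all $j\neq0$, so $z=x_0Ae_0$. Taking $z=0$ gives injectivity, because $Ae_0\ne0$. □

**Lemma B.2.** *Let Assumptions 2.1 and 2.2 hold, with $d_W\ge d_X$ and $0<\beta<a$. Then a.s. $F:H^{\beta-a}\to H^\beta$ is bounded, and $F_0$ is Hilbert-Schmidt between these spaces.*

*Further, let $B_{ij}:=\eta_{ij}\langle i\rangle^\beta\sigma_{ij}\xi_{ij}\langle j\rangle^{a-\beta}$ with nonrandom $|\eta_{ij}|\le\eta$. Then a.s. $\limsup_L\|B(I-\Pi_L)\|\le C\eta$, where $C$ is nonrandom and does not depend on $\eta$ or the $\eta_{ij}$.*

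**Proof of Lemma B.2.** Consider an $n_1\times n_2$ matrix with independent centered entries of sub-Gaussian norm at most $v$. Its norm is at most $Cv(\sqrt{n_1}+\sqrt{n_2}+t)$, except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

Apply this to the block of $B$ with $2^k\le\langle i\rangle<2^{k+1}$ and $2^l\le\langle j\rangle<2^{l+1}$. With $m:=\max(k,l)$ and $t:=2^{md_W/2}$, the bound is

$$C\eta\,2^{k\beta+l(a-\beta)-ma}\le C\eta\,2^{-\min(\beta,a-\beta)|k-l|}.$$

By Borel-Cantelli it holds for all but finitely many blocks. Schur's test gives boundedness and the asserted limit. The claim about $F_0$ follows from Assumption 2.1(iii) and $\langle i\rangle^\beta\sigma_{ij}\langle j\rangle^{a-\beta}\le C$. □

The last lemma uses the comparison theorem of Gordon (1985) in the following form. Let $\mathcal X$ and $\mathcal Y$ be continuous centered Gaussian processes on a product of compact sets. Suppose that

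$$\mathbb E\,\mathcal X(x,y)\mathcal X(\tilde x,\tilde y)\ge\mathbb E\,\mathcal Y(x,y)\mathcal Y(\tilde x,\tilde y)$$

always, with equality when $x=\tilde x$. Then $\mathbb E\min_x\max_y\mathcal X\ge\mathbb E\min_x\max_y\mathcal Y$. The device of applying it block by block appears in Akhtiamov et al. (2024).

**Lemma B.3.** *Let $Z$ be a finite matrix of independent centered normal variables, with row blocks of sizes $n_m$, column blocks of sizes $k_l$, and variance $\pi_{ml}$ on block $(m,l)$. Suppose that, for all $l$ and $m$,*

$$c_1\le\sum_mn_m\pi_{ml}\le\bar c,\qquad\sum_lk_l\pi_{ml}\le c_2\le\bar c,$$

*and that $\alpha:=\sum_m1/n_m+\sum_l1/k_l\le1$. Then*

$$\mathbb E\min_{\|x\|=1}\|Zx\|\ge\sqrt{c_1}-\sqrt{c_2}-4\sqrt{\bar c}\,\alpha^{1/4}.$$

**Proof of Lemma B.3.** Let $\gamma_{ml}\in\mathbb R$, $g_{ml}\in\mathbb R^{n_m}$, and $h_{ml}\in\mathbb R^{k_l}$ be standard normal, independent of each other and of $Z$. For unit vectors $x=(x_l)$ and $y=(y_m)$, set

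$$\mathcal X:=y'Zx+\sum_{m,l}\pi_{ml}^{1/2}\gamma_{ml}\|x_l\|\|y_m\|,\qquad\mathcal Y:=\sum_{m,l}\pi_{ml}^{1/2}\big(\|x_l\|g_{ml}'y_m+\|y_m\|h_{ml}'x_l\big).$$

The covariance of $\mathcal X$ minus that of $\mathcal Y$ is

$$\sum_{m,l}\pi_{ml}\big(\|x_l\|\|\tilde x_l\|-x_l'\tilde x_l\big)\big(\|y_m\|\|\tilde y_m\|-y_m'\tilde y_m\big).$$

This is nonnegative and vanishes when $x=\tilde x$, so Gordon's theorem applies.

Splitting the pairs $(m,l)$ according to whether $n_m\ge k_l$ gives $\sum\pi_{ml}\le\bar c\alpha$. Hence the supremum of the second term of $\mathcal X$ has expectation at most $(\bar c\alpha)^{1/2}$.

Let $U$ have the vector $\pi_{ml}^{1/2}g_{ml}$ as its block $(m,l)$, and let $V$ have $\pi_{ml}^{1/2}h_{ml}$ as its block $(l,m)$. Then

$$\min_x\max_y\mathcal Y\ge\lambda_{\min}(U'U)^{1/2}-\|V\|.$$

The matrix $\mathbb EU'U$ is diagonal with entries at least $c_1$, and

$$\mathbb E\|U'U-\mathbb EU'U\|_{HS}^2\le2\sum_{l,l',m}n_m\pi_{ml}\pi_{ml'}\le4\sum_{l,m}n_m\pi_{ml}\sum_{l':\,k_{l'}\ge k_l}\pi_{ml'}\le4\bar c^2\alpha.$$

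Therefore $\mathbb E\lambda_{\min}(U'U)^{1/2}\ge\sqrt{c_1}-(4\bar c^2\alpha)^{1/4}$. In the same way, $\mathbb E\|V\|\le\sqrt{c_2}+(4\bar c^2\alpha)^{1/4}$. The three error terms sum to at most $4\sqrt{\bar c}\,\alpha^{1/4}$. □
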